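\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\veps}{\varepsilon}

\title{Adaptation and a Bernstein--von Mises theorem for\\ deep neural networks with heavy-tailed weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the frequentist validity of credible sets for fully connected deep networks with independent heavy-tailed weights. Castillo and Egels (2025) showed that such priors, at a very small scale, adapt to smoothness and intrinsic dimension without hyperparameters. We consider another calibration: hidden weights have the usual scale $\sqrt{2/\text{width}}$, the output is scaled just above the noise level $n^{-1/2}$, the width is a large power of $n$, and the ReLU is truncated at a high level. Tempered posteriors still contract at adaptive near-minimax rates. In addition, both tempered and standard posteriors satisfy a nonparametric Bernstein--von Mises theorem, uniformly over test functions of any H\"older regularity above $d/2$, for \emph{every} bounded regression function and every design. Credible sets for the corresponding design averages thus have exact asymptotic coverage, with no undersmoothing, sample splitting or correction. Under a rate condition, we also obtain efficient inference on population functionals. The key step shows that heavy tails enforce the no-bias condition, which is the usual obstacle for adaptive priors.
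\end{abstract}

\noindent{\bf Keywords:} Bayesian deep neural networks, Bernstein--von Mises theorem, credible sets, heavy-tailed priors, adaptation.

\section{Introduction}

A main reason for putting a prior on a neural network is to obtain a measure of uncertainty along with the fit. Most of the available theory, however, concerns rates of contraction. Near-minimax rates are known for spike-and-slab priors (Polson and Ro\v{c}kov\'a, 2018) and for dense networks of random width (Kong and Kim, 2025). Castillo and Egels (2025) showed that no prior on the architecture is needed: with independent heavy-tailed weights on one oversized network, the tempered posterior adapts to smoothness and intrinsic dimension. Related rates for shallow networks are given by Agapiou, Castillo and Egels (2026) and Nguyen, Westerhout and Arbel (2026).

A contraction rate does not tell whether a $95\%$ credible interval covers the truth. The classical guarantee for this is the Bernstein--von Mises (BvM) theorem, which is known to conflict with adaptation. An adaptive posterior discards the directions in which the signal is weak, and this can bias even a smooth linear functional by more than $n^{-1/2}$. General BvM theorems therefore contain a \emph{no-bias} condition, which fails for some natural adaptive priors (Rivoirard and Rousseau, 2012; Castillo and Rousseau, 2015). One remedy is to correct the prior or the posterior for the functional of interest (Ray and van der Vaart, 2020; Yiu et al., 2025). Adaptive priors satisfying a BvM theorem for a whole class of functionals, in the sense of Castillo and Nickl (2013), have been built from orthogonal series (Ray, 2017; Agapiou and Castillo, 2024). These analyses take place in white noise and proceed coordinate by coordinate.

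Less is known for deep networks. Wang and Ro\v{c}kov\'a (2020) prove BvM theorems for individual linear and quadratic functionals of a H\"older regression function, under spike-and-slab priors with a Gaussian last layer. Franssen and Szab\'o (2022) obtain coverage by sample splitting when the smoothness is known. Ohn (2026) constructs adaptive $L^2$ credible balls under an excessive-bias type condition on the truth, by correcting the radius or perturbing the prior. To our knowledge, no adaptive deep network posterior is known to satisfy a nonparametric BvM theorem.

We show that a prior with independent weights on a fixed fully connected network can be both adaptive and correctly calibrated. Its tempered posterior attains the near-minimax rates over compositional classes and for geometric data (Theorem \ref{thm:rate}). When tested against any H\"older ball of regularity $s>d/2$, its posterior is asymptotically the Gaussian law given by a flat prior (Theorem \ref{thm:bvm}). The second statement includes the standard posterior and assumes no regularity of the regression function. In fact it holds for every data set whose responses have bounded mean square.

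Two mechanisms are at work. At the standard scale, the many neurons that the data leave untouched form a rich dictionary in the last hidden layer. Because of the heavy tails, any $k$ elements of this dictionary can be freed from shrinkage at a prior cost of only $k\log n$. Hence the posterior cannot leave a sizeable bias along any sparse combination of them, whatever the rest of the network has learnt. A chaining argument extends this to all smooth test functions.

\medskip
{\em Outline of the paper.} Section \ref{sec:model} introduces the model and the prior, Section \ref{sec:main} states the results, and Section \ref{sec:disc} discusses their scope. The main proofs are in Section \ref{sec:proofs}. The appendices treat the kernel of the last layer and an approximation lemma.

\medskip
{\em Notation.} We write $\cC^s$ for the unit H\"older ball of regularity $s$ on $[0,1]^d$, and $C_B(y)=(-B)\vee(y\wedge B)$. A function is identified with its vector of values at the design points when convenient. On Euclidean spaces, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the usual norm and inner product, $|c|_0$ is the number of nonzero entries of $c$, and $\|y\|_n^2=|y|^2/n$ for $y\in\R^n$. For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ the semidefinite order. Constants $c,C$ may change from line to line. They do not depend on $n$ or on the data, and $n$ is always taken large enough.

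\section{Heavy-tailed networks at the standard scale}\label{sec:model}

\subsection{Statistical framework}

We observe $Y_i=f_0(X_i)+\xi_i$ for $1\le i\le n$. The $X_i$ are iid from an arbitrary law $P_X$ on $[0,1]^d$, the $\xi_i$ are iid $\cN(0,1)$ and independent of the design, and $f_0$ is bounded and measurable. For a prior $\Pi$ and $\al>0$, the tempered posterior is
\[
d\Pi_\al[f\,|\,X,Y]\ \propto\ e^{-\al|Y-f|^2/2}\,d\Pi(f),
\]
and $\al=1$ gives the standard posterior. Throughout, $\al$ may depend on $n$ and lies in $[\al_0,1]$ for a fixed $\al_0>0$.

\medskip
{\em Structured regression functions.} For contraction rates we consider two settings.
\begin{itemize}
\item[(C)] As in Schmidt-Hieber (2020), $f_0=g_q\circ\dots\circ g_0$, where the $g_i$ map cubes into cubes and each coordinate of $g_i$ is a $\beta_i$-H\"older function of $t_i\ge1$ of its arguments. We set
\[
\beta_i^*=\beta_i\prod_{k>i}(\beta_k\wedge1),\qquad
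\phi_n=\max_{0\le i\le q}\Big(\frac{\log^2n}{n}\Big)^{\beta_i^*/(2\beta_i^*+t_i)}.
\]
\item[(G)] The function $f_0$ is $\beta$-H\"older on $[0,1]^d$, and the support of $P_X$ has upper Minkowski dimension less than some $t\ge1$. We set $\phi_n=(\log^2n/n)^{\beta/(2\beta+t)}$.
\end{itemize}

\subsection{The network and the prior}

{\em Architecture.} Fix $\delta>0$ and $a\ge32$. The depth $L$, the common width $r$ of the hidden layers and the activation $\rho$ are given by
\begin{equation}\label{arch}
L=\lceil\log^{1+\delta}n\rceil,\qquad n^{32}\le r\le n^a,\qquad \rho(y)=y_+\wedge b,\quad b=n^5 .
\end{equation}
The exponents are chosen for convenience. We regard shifts as weights attached to a constant neuron $u_{l,0}\equiv1$. Starting from $u_{0,k}(x)=x_k$ for $1\le k\le d$, the network is
\[
u_{l,j}=\rho\Big(\sum_{k}W_l^{(jk)}u_{l-1,k}\Big)\quad(1\le l\le L,\ 1\le j\le r),\qquad
f=\sum_{j=0}^rW_{L+1}^{(j)}\,u_{L,j}.
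\]

{\em Law of the weights.} Let $\zeta=\sqrt v\,Z$, where $Z\sim\cN(0,1)$ is independent of $v>0$. We assume that $v$ has a density $\pi$ such that, for some $\nu>4$,
\begin{equation}\label{tails}
Ev=1,\qquad Ev^{-1/2}<\infty,\qquad c\le y^{1+\nu/2}\pi(y)\le C\quad\text{for }y\ge1 .
\end{equation}
The main example is the standardised Student law with $\nu>4$ degrees of freedom. Under \eqref{tails}, $E\zeta^4<\infty$, and the density $h$ of $\zeta$ is bounded and satisfies $h(y)\ge c(1+|y|)^{-1-\nu}$.

\medskip
{\em The prior $\Pi$.} All weights are independent, and those of layer $l$ are distributed as $\sigma_l\zeta$, with
\begin{equation}\label{scales}
\sigma_1=1,\qquad \sigma_2=\dots=\sigma_L=\sqrt{2/r},\qquad \sigma_{L+1}=\tau\sqrt{2/r},\qquad \tau^2=\la_n/n .
\end{equation}
Here $\la_n$ grows faster than every power of $\log n$ and slower than every power of $n$, for instance $\la_n=e^{(\log\log n)^2}$. The hidden scale is that of He et al.\ (2015), and Student priors of this kind are used in practice (Fortuin et al., 2022). The prior does not depend on $f_0$, on $P_X$ or on any functional.

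\section{Main results}\label{sec:main}

\subsection{Adaptive contraction rate}

\begin{theorem}\label{thm:rate}
Let $\Pi$ be given by \eqref{arch}--\eqref{scales} and let $\al<1$. In either setting (C) or (G), for any $B>\|f_0\|_\infty$ and $M$ large enough,
\[
E_{f_0}\Pi_\al\Big[\|f-f_0\|_n^2+\|C_Bf-f_0\|^2_{L^2(P_X)}\ge\frac{M\phi_n^2}{1-\al}\ \Big|\ X,Y\Big]\to0 .
\]
\end{theorem}

These are the rates of Castillo and Egels (2025), with a smaller logarithmic factor. Their prior makes the unused neurons negligible through a scale smaller than any power of $1/n$. Here the unused neurons are of order one. The heavy tails allow a subnetwork to operate at a much larger amplitude, at which these neurons no longer disturb it.

\subsection{A nonparametric Bernstein--von Mises theorem}

Fix $s>d/2$ and define, for $y\in\R^n$,
\[
\|y\|_*=\sup_{\psi\in\cC^s}\Big|\frac1{\sqrt n}\sum_{i=1}^n\psi(X_i)y_i\Big| .
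\]
A flat prior on the vector $(f(X_i))_i$ would give the posterior $\cN(Y,I/\al)$. Our main result says that the deep network posterior is asymptotically the same in this seminorm.

\begin{theorem}\label{thm:bvm}
Let $\Pi$ be given by \eqref{arch}--\eqref{scales}, and let $s>d/2$ and $M_0>0$. There are $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$, all $\al\in[\al_0,1]$, all $X_1,\dots,X_n\in[0,1]^d$ and all $Y\in\R^n$ with $\|Y\|_n\le M_0$. One can construct $f\sim\Pi_\al[\cdot\,|\,X,Y]$ and $\eta\sim\cN(0,I_n)$ on a common probability space so that
\[
\big\|f-Y-\al^{-1/2}\eta\big\|_*\le\la_n^{-c}\qquad\text{with probability at least }1-\la_n^{-c}.
\]
\end{theorem}

The range $s>d/2$ is the natural one: for a uniform design, it is exactly the range in which white noise is a bounded process on $\cC^s$.

\begin{corollary}\label{cor:cov}
Let $\al\to1$ or $\al=1$, and let $\gamma\in(0,1)$. The following credible sets have frequentist coverage tending to $1-\gamma$, uniformly over all measurable $f_0$ with $\|f_0\|_\infty\le M_0$:
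\begin{itemize}
\item[(i)] the interval between the $\gamma/2$ and $1-\gamma/2$ posterior quantiles of $n^{-1}\sum_i\psi(X_i)f(X_i)$, for any $\psi\in\cC^s$ with $\|\psi\|_{L^2(P_X)}>0$;
\item[(ii)] the set $\{f:\|f-Y\|_*\le R_n\}$, where $R_n$ is the $1-\gamma$ posterior quantile of $\|f-Y\|_*$.
\end{itemize}
\end{corollary}

With $\al=1-1/\log n$, Theorem \ref{thm:rate} and Corollary \ref{cor:cov} apply together. A single posterior then contracts at the adaptive rate $\phi_n\sqrt{\log n}$ and has exactly calibrated credible sets. This is a Bayesian counterpart of the plug-in property of Bickel and Ritov (2003). For fixed $\al<1$ the sets are too large by the factor $\al^{-1/2}$, which can be removed by rescaling as in L'Huillier et al.\ (2023).

\subsection{Efficient inference on population functionals}

Consider now a functional that satisfies, uniformly over $\|f\|_\infty\le B$,
\begin{equation}\label{func}
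\Psi(f)=\Psi(f_0)+\int\psi\,(f-f_0)\,dP_X+O\big(\|f-f_0\|^2_{L^2(P_X)}\big),
\end{equation}
where $\psi$ is $s$-H\"older for some $s>d/2$. Efficient estimators of $\Psi(f_0)$ are asymptotically equivalent to $\hat\Psi=\Psi(f_0)+n^{-1}\sum_i\psi(X_i)\xi_i$.

\begin{theorem}\label{thm:semi}
In setting (C) or (G), assume one of the following:
\begin{itemize}
\item[(i)] $\al\le1-1/\log n$, $B>\|f_0\|_\infty$ is fixed, and $\phi_n^2\log n=o(n^{-1/2})$;
\item[(ii)] $\al=1$, $B=2\log n$, the remainder in \eqref{func} is zero, and $\phi_n=o(n^{-1/3})$.
\end{itemize}
Then the posterior law of $\sqrt{\al n}\,\{\Psi(C_Bf)-\hat\Psi\}$ converges weakly, in probability, to $\cN(0,\|\psi\|^2_{L^2(P_X)})$.
\end{theorem}

In setting (C), the two rate conditions read $\beta_i^*>t_i/2$ and $\beta_i^*>t_i$ for all $i$, so they involve only the intrinsic dimensions. A typical example is the mean response $\Psi(f)=\int f\,dQ$ in a target population $Q$. Then $\psi=dQ/dP_X$ is unknown, and the posterior is efficient although this density ratio is never modelled. Part (i) also covers $\int f^2dP_X$ when $f_0$ is H\"older of regularity above $d/2$.

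\subsection{Influence of the scale and of the tails}

Coverage is lost if one keeps the heavy tails without the calibration \eqref{scales}, or the calibration without the heavy tails.

\begin{proposition}\label{prop:fail}
In both cases below, the interval of Corollary \ref{cor:cov}(i) with $\psi\equiv1$ has coverage tending to zero, for any $\al\in[\al_0,1]$.
\begin{itemize}
\item[(a)] The prior is that of Castillo and Egels (2025): a ReLU network of depth $L$ and width $\lceil\sqrt n\rceil$, with iid weights $\sigma\zeta$ and $\sigma=\exp(-\log^{2(1+\delta)}n)$. The truth is $f_0\equiv n^{-1/2}$.
\item[(b)] The prior is given by \eqref{arch} and \eqref{scales} with $\zeta\sim\cN(0,1)$. The truth is $f_0\equiv1$.
\end{itemize}
\end{proposition}

\section{Discussion}\label{sec:disc}

{\em Wide networks and Gaussian processes.} At the scale \eqref{scales}, a typical prior draw of $f/\tau$ resembles a Gaussian process (Matthews et al., 2018). The posterior is not described by this limit. At polynomial width, a subnetwork with $k$ prescribed weights still has prior probability $n^{-Ck}$, which the likelihood can overcome. The Gaussian part of the prior supplies the posterior variance in Theorem \ref{thm:bvm}. The rare large weights supply the adaptation and remove the bias.

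\medskip
{\em Width and truncation.} The truncation prevents a few very large neurons from altering the law of all the others, and the width is chosen large compared with the truncation level. We do not know whether Theorem \ref{thm:bvm} holds for the untruncated ReLU, or for widths of order $n$.

\medskip
{\em Open questions.} For $\al=1$ we prove BvM theorems, but not the contraction rate $\phi_n$. The regularity required of $\psi$ involves the ambient dimension, and it would be useful to allow compositional $\psi$. We also do not treat pointwise credible bands, an unknown noise variance, or variational approximations.

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Auxiliary results}

We start with three lemmas, proved in the appendices. A \emph{perturbed evaluation} of a ReLU network is one in which an arbitrary number of modulus at most $n^{-3}$ is added to the input of each hidden neuron.

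\begin{lemma}\label{lem:approx}
In setting (C) or (G), there is a ReLU network with $L$ hidden layers and at most $Cn\phi_n^2/\log n$ neurons and nonzero weights, all weights being bounded by $Cn$, with the following property. In every perturbed evaluation at a point $x$ of the support of $P_X$, all neurons are bounded by a constant $C_0$, and the output is within $C\phi_n$ of $f_0(x)$.
\end{lemma}

The empirical kernel of layer $l$ is $\hat k_l(x,x')=\frac2r\sum_{j=0}^ru_{l,j}(x)u_{l,j}(x')$. To define its limit, put $Z_0(x)=\zeta_0+\sum_{k=1}^d\zeta_kx_k$ with iid copies $\zeta_k$ of $\zeta$. For $l\ge1$, set recursively
\[
k_l(x,x')=2E\big[Z_{l-1}(x)_+Z_{l-1}(x')_+\big],
\]
and let $Z_l$ be a centred Gaussian process with covariance $k_l$. By symmetry, $k_l(x,x)=1+|x|^2$. For a fixed design, define
\[
w_j=\sqrt{2/r}\,\big(u_{L,j}(X_i)\big)_{i\le n},\qquad
\hat K=\sum_{j=0}^rw_jw_j^\top,\qquad K=\big(k_L(X_i,X_{i'})\big)_{i,i'\le n}.
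\]
Note that $|w_j|^2\le2nb^2/r\le1$. Let $v_0,\dots,v_r$ be the mixing variables $v$ of the output weights, and let $\vartheta$ be the collection of these variables and of all hidden weights.

\begin{lemma}\label{lem:conc}
For every design there is an event $\cK$, determined by $\vartheta$, with $\Pi(\cK^c)\le e^{-n^2/3}$, on which
\[
\|\hat K-K\|\le n^{-3}/2,\qquad \sum_jv_jw_jw_j^\top\succeq E(v\wedge1)\,K-n^{-3}I .
\]
This remains true for Gaussian weights, that is, for $v\equiv1$.
\end{lemma}

\begin{lemma}\label{lem:kernel}
Let $0<s<(d+3)/2$. For every design and every $T\ge1/n$:
\begin{itemize}
\item[(a)] $\psi^\top(I+TK)^{-1}\psi\le CL^C\,n\,(nT)^{-2s/(d+3)}$ for all $\psi\in\cC^s$;
\item[(b)] there is an orthogonal projector $P$ with $\operatorname{rank}P+T\tr\{(I-P)K\}\le CL\,(nT)^{d/(d+3)}$.
\end{itemize}
\end{lemma}

We also use the ridge regression identity: for $H\succ0$, a set of indices $S$ and numbers $d_j>0$,
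\begin{equation}\label{ridge}
y^\top\Big(H+\sum_{j\in S}d_jw_jw_j^\top\Big)^{-1}y
=\min_{c}\Big\{(y-g_c)^\top H^{-1}(y-g_c)+\sum_{j\in S}\frac{c_j^2}{d_j}\Big\}.
\end{equation}
Here $g_c=\sum_jc_jw_j$, and the minimum is over the vectors $c$ supported on $S$.

\subsection{Proof of Theorem \ref{thm:rate}}

{\em Prior mass.} Fix a design in the support of $P_X$ and take the network of Lemma \ref{lem:approx}. By homogeneity of the ReLU, we can rescale its weights so that every hidden neuron is multiplied by $b/C_0$ and the output is unchanged. Embed it in our architecture, and call its neurons and its nonzero weights \emph{marked}. There are at most $n$ of each.

Let $\mathcal E$ be the event that each marked weight is within $n^{-12}$ of its prescribed value. The prescribed values and the $1/\sigma_l$ are polynomially bounded, so the lower bound on $h$ gives $\Pi(\mathcal E)\ge e^{-Cn\phi_n^2}$. Given $\mathcal E$, the other weights keep their prior law.

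Given the previous layers, the input of an unmarked neuron of layer $l+1$ is symmetric with variance $\hat k_l(x,x)$. In the first layer this variance is $1+|x|^2$. By induction, for $l\le L$,
\begin{equation}\label{moment}
E[\hat k_l(x,x)\,|\,\mathcal E]\le d+1+2l(nb^2+1)/r\le d+2 .
\end{equation}
The total input that a marked neuron receives through unmarked weights therefore has second moment at most $d+2$. By Chebyshev's inequality, with conditional probability at least $1-(d+2)/n$, this input is bounded by $n^{3/2}$ for all marked neurons and all design points. The errors on the marked weights add at most $nbn^{-12}=n^{-6}$ to any input, and to the output.

After division by $b/C_0$, these perturbations are smaller than $n^{-3}$. Layer by layer, the marked neurons thus carry out a perturbed evaluation, and never exceed the truncation level. Finally, the unmarked output weights contribute a term of second moment at most $(d+2)\tau^2\le\phi_n^2$ at each point. By Markov's inequality,
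\begin{equation}\label{mass}
\Pi\big(\|f-f_0\|_n\le C\phi_n\big)\ge e^{-Cn\phi_n^2}.
\end{equation}

{\em Contraction.} The rest is the usual argument for tempered posteriors (Bhattacharya et al., 2019). Write $e=f-f_0$, $e_B=C_Bf-f_0$ and $\ell(f)=\langle\xi,e\rangle-|e|^2/2$. Restrict $\Pi$ to the set in \eqref{mass}, which does not depend on $\xi$, and apply Jensen's inequality. This shows that the event $\Omega_0=\{\int \exp(\al\ell)\,d\Pi\ge\exp(-Cn\phi_n^2)\}$ has probability tending to one. For any set $\mathcal S$ of functions, possibly depending on $X$, Fubini's theorem then gives
\begin{equation}\label{transfer}
E_{f_0}\big[1_{\Omega_0}\Pi_\al[\mathcal S\,|\,X,Y]\big]\le\exp(Cn\phi_n^2)\,\sup_fE\Big[1_{\{f\in\mathcal S\}}\exp\big(-\tfrac{\al(1-\al)}2|e|^2\big)\Big].
\end{equation}
Taking $\mathcal S=\{\|e\|_n^2\ge M\phi_n^2/(1-\al)\}$ gives the bound in empirical norm. Since $|e_B|\le|e|\wedge2B$ pointwise, the expectation of the last exponential is at most $\exp\{-c(1-\al)n\|e_B\|^2_{L^2(P_X)}\}$. This gives the bound in $L^2(P_X)$. \qed

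\subsection{Proof of Theorem \ref{thm:bvm}}

H\"older balls are nested up to constants, so we may assume $s<(d+3)/2$. The data are fixed throughout the proof.

\medskip
{\em Step 1: conditionally Gaussian posterior.} Given $\vartheta$, the vector $f$ has prior law $\cN(0,\Sigma)$, where $\Sigma=\tau^2\sum_jv_jw_jw_j^\top$. Put
\[
A=(I+\al\Sigma)^{-1}\preceq I,\qquad \langle y,y'\rangle_A=y^\top Ay',\qquad |y|_A^2=y^\top Ay .
\]
The posterior of $\vartheta$ has a density with respect to its prior that is proportional to
\[
\mathcal L(\Sigma)=\det(I+\al\Sigma)^{-1/2}\exp(-\al|Y|_A^2/2)\le1 .
\]
Given $\vartheta$, the posterior of $f$ is $\cN(Y-AY,(I-A)/\al)$. We draw $\vartheta$ from its posterior, draw $\eta$ independently, and set
\begin{equation}\label{coupling}
f=Y-AY+\al^{-1/2}(I-A)^{1/2}\eta
\end{equation}
at the design points. The output weights are then drawn from their conditional law.

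As in \eqref{moment}, $E_\Pi|f|^2\le(d+2)n\tau^2$, so Jensen's inequality gives $E_\Pi\mathcal L(\Sigma)\ge e^{-Cn}$. By Lemma \ref{lem:conc}, the posterior probability of $\cK^c$ is at most $e^{Cn-n^2/3}\le1/n$. On $\cK$ we have $I+\al\Sigma\succeq c(I+\tau^2K)$, and Lemma \ref{lem:kernel}(a) yields
\begin{equation}\label{variance}
\sup_{\psi\in\cC^s}|\psi|_A^2\le CL^C\,n\,\la_n^{-2s/(d+3)} .
\end{equation}
The main task is to bound the bias $\langle\psi,Y\rangle_A$. Cauchy--Schwarz and \eqref{variance} only give $n^{1-o(1)}$, whereas we need $o(\sqrt n)$.

\medskip
{\em Step 2: the bias along sparse combinations of neurons.} Let $R=(r+1)n^3$.

\begin{lemma}\label{lem:key}
With posterior probability at least $1-1/n$, simultaneously for all $c\in\R^{r+1}$,
\[
\langle g_c,Y\rangle_A^2\le C\,|c|_0\,(\log n)\,\big(|g_c|_A^2+|c|^2/R\big).
\]
\end{lemma}

For a single neuron, the quantities compared here are the analogues of the quality and sparsity factors of Tipping and Faul (2003).

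\begin{proof}
For a nonempty set of indices $S$, define
\[
G_S=\sup_c\big\{2\langle g_c,Y\rangle_A-|g_c|_A^2-|c|^2/R\big\}
=\sup_{c\ne0}\frac{\langle g_c,Y\rangle_A^2}{|g_c|_A^2+|c|^2/R},
\]
where $c$ is supported on $S$. Let $V=R/(\al\tau^2)$, which is polynomial in $n$. For $j\in S$, replace $v_j$ by $v_j+v_j'$, where the $v_j'$ are independent and uniform on $[V,2V]$. Call $\Sigma'$ the resulting covariance matrix.

The density of $v_j+v_j'$ vanishes below $V$. It is at most $1/V$ on $[V,4V]$, and at most $\sup_{[y/2,y]}\pi$ at a point $y>4V$. By \eqref{tails}, it is therefore bounded by $CV^{\nu/2}\pi$ everywhere. By independence,
\begin{equation}\label{dom}
E\,\mathcal L(\Sigma')\le n^{C|S|}\,E\,\mathcal L(\Sigma),
\end{equation}
where $\vartheta$ is drawn from the prior on both sides.

Next, $I+\al\Sigma'=A^{-1}+\sum_{j\in S}d_jw_jw_j^\top$ with $d_j=\al\tau^2v_j'\in[R,2R]$. Each rank-one term multiplies the determinant by at most $1+2R|w_j|^2\le3R$. By \eqref{ridge}, $Y^\top(I+\al\Sigma')^{-1}Y\le|Y|_A^2-G_S$. Hence
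\[
\mathcal L(\Sigma')\ge(3R)^{-|S|/2}\,e^{\al G_S/2}\,\mathcal L(\Sigma).
\]
Together with \eqref{dom}, this shows that the posterior expectation of $e^{\al G_S/2}$ is at most $n^{C|S|}$. There are at most $(r+1)^k$ sets of size $k$. By Markov's inequality, for $C'$ large enough, the posterior probability that $G_S>C'|S|\log n$ for some $S$ is at most $\sum_{k\ge1}n^{-2k}\le1/n$.
\end{proof}

{\em Step 3: sparse approximation of test functions.} We use ridge leverage score sampling (Alaoui and Mahoney, 2015; Bach, 2017b).

\begin{lemma}\label{lem:sparse}
On $\cK$, for every $T\in[1/n,n^3]$ and $\psi\in\cC^s$, there is $c\in\R^{r+1}$ such that
\[
|c|_0\le CL(\log n)(nT)^{d/(d+3)},\qquad |\psi-g_c|^2+|c|^2/R\le CL^C\,n\,(nT)^{-2s/(d+3)} .
\]
\end{lemma}

\begin{proof}
Let $H=I+T\hat K$, so that $H\succeq(I+TK)/2$ on $\cK$. Put $\ell_j=Tw_j^\top H^{-1}w_j$. The matrix $T\hat KH^{-1}$ is dominated both by $I$ and by $T\hat K$. With $P$ as in Lemma \ref{lem:kernel}(b),
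\[
D:=\sum_j\ell_j=\tr(T\hat KH^{-1})\le\operatorname{rank}P+T\tr\{(I-P)K\}+Tn^{-2}\le CL(nT)^{d/(d+3)},
\]
where we used $Tn^{-2}\le(nT)^{1/4}$ and $d/(d+3)\ge1/4$.

Include each index $j$ in $S$ independently with probability $p_j=\min\{1,\,16\ell_j\log n+(r+1)^{-1}\}$. The matrix $H_S=I+\sum_{j\in S}(T/p_j)w_jw_j^\top$ has mean $H$. We apply the matrix Chernoff bound (Tropp, 2012, Theorem 1.1): if independent positive semidefinite $n\times n$ matrices have norms at most $\theta$ and their sum has mean $I$, then this sum dominates $I/2$ with probability at least $1-ne^{-1/(8\theta)}$.

In $H^{-1/2}H_SH^{-1/2}$, the terms with $p_j<1$ have norm at most $\theta=1/(16\log n)$. The other terms are deterministic and can be split into pieces of norm at most $\theta$. Thus $H_S\succeq H/2$ with probability at least $1-1/n$. Also, $|S|\le32D\log n+2$ with probability at least $1/2$. Fix a set $S$ with both properties. Since $T/p_j\le R$,
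\[
I+R\sum_{j\in S}w_jw_j^\top\succeq H_S\succeq(I+TK)/4 .
\]
The claim follows from \eqref{ridge} and Lemma \ref{lem:kernel}(a).
\end{proof}

{\em Step 4: chaining.} Work on the intersection of $\cK$ and the event of Lemma \ref{lem:key}, and let $\psi\in\cC^s$. Put $T_m=2^m\tau^2$ for $0\le m\le J$, where $n^3/2<T_J\le n^3$. Let $c^{(m)}$ be given by Lemma \ref{lem:sparse} with $T=T_m$, and write $g_m=g_{c^{(m)}}$. The two bounds of that lemma become
\[
N_m=CL(\log n)(2^m\la_n)^{d/(d+3)},\qquad \veps_m^2=CL^Cn\,(2^m\la_n)^{-2s/(d+3)} .
\]
Decompose
\[
\psi=g_0+\sum_{m=1}^J(g_m-g_{m-1})+(\psi-g_J).
\]
By \eqref{variance}, $|g_0|_A\le|\psi|_A+|\psi-g_0|\le C\veps_0$. For $m\ge1$, the vector $c=c^{(m)}-c^{(m-1)}$ satisfies $|c|_0\le2N_m$ and $|g_c|_A^2+|c|^2/R\le C\veps_m^2$. We apply Lemma \ref{lem:key} to all terms but the last, and Cauchy--Schwarz to the last:
\[
|\langle\psi,Y\rangle_A|\le C\sum_{m=0}^J\sqrt{N_m\log n}\;\veps_m+M_0\sqrt n\,\veps_J .
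\]
Let $\mu=(s-d/2)/(d+3)>0$. The sum is geometric with ratio $2^{-\mu}$. Moreover $\veps_J\le CL^Cn^{1/2-4s/(d+3)}\le CL^Cn^{-4\mu}$, because $2d/(d+3)\ge1/2$. These bounds are uniform in $\psi$, so
\begin{equation}\label{bias}
\|AY\|_*\le(\log n)^C\la_n^{-\mu}\le\la_n^{-\mu/2}.
\end{equation}

{\em Step 5: the Gaussian term.} By \eqref{coupling}, $f-Y-\al^{-1/2}\eta=-AY-\al^{-1/2}\Gamma\eta$, where $\Gamma=I-(I-A)^{1/2}$ satisfies $\Gamma^2\preceq A\preceq I$. Given $\vartheta\in\cK$, consider the Gaussian process $\psi\mapsto n^{-1/2}\langle\psi,\Gamma\eta\rangle$ on $\cC^s$. By \eqref{variance}, its variance is at most $\delta_n^2=CL^C\la_n^{-2s/(d+3)}$. Its canonical metric is dominated by the supremum norm, in which $\cC^s$ has $\epsilon$-entropy at most $C\epsilon^{-d/s}$. Dudley's bound (see Gin\'e and Nickl, 2016) gives
\[
E\big[\|\Gamma\eta\|_*\,\big|\,\vartheta\big]\le C\int_0^{2\delta_n}\epsilon^{-d/(2s)}d\epsilon\le C\delta_n^{1-d/(2s)} .
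\]
Markov's inequality and \eqref{bias} conclude the proof. \qed

\subsection{Proof of Corollary \ref{cor:cov}}

With probability tending to one, uniformly in $f_0$, we have $\|Y\|_n\le M_0+2$. Let $\mathbb W$ be the isonormal process on $L^2(P_X)$. For almost every design sequence, the process $n^{-1/2}\langle\psi,\eta\rangle$ converges in law to $\mathbb W(\psi)$ in $\ell^\infty(\cC^s)$. Indeed, the covariances converge by the law of large numbers, and Dudley's bound gives tightness.

The variables $\mathbb W(\psi)$ and $\sup_{\cC^s}|\mathbb W|$ have continuous distribution functions, strictly increasing on their supports. By Theorem \ref{thm:bvm}, the posterior quantiles of $n^{-1/2}\langle\psi,f-Y\rangle$ and of $\|f-Y\|_*$ converge in probability to the quantiles of these limits. Since $f_0-Y=-\xi$ has the same law as $\eta$ given the design, both coverages tend to $1-\gamma$. \qed

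\subsection{Proof of Theorem \ref{thm:semi}}

Let $P_n$ denote the average over the sample. With $e$ and $e_B$ as above,
\begin{equation}\label{decomp}
\Psi(C_Bf)-\hat\Psi=P_n\{\psi(f-Y)\}+(P_X-P_n)(\psi e_B)+P_n\{\psi(C_Bf-f)\}+\mathrm{Rem},
\end{equation}
where $\mathrm{Rem}$ is the remainder in \eqref{func}. By Theorem \ref{thm:bvm}, the first term has the required limit. We show that the others are $o(n^{-1/2})$. All bounds below hold outside sets of vanishing expected posterior mass.

For fixed $f$, Bernstein's inequality shows that the two inequalities
\begin{equation}\label{bern}
|(P_X-P_n)(\psi e_B)|\le M\big(\phi_n\|e_B\|_{L^2(P_X)}+B\phi_n^2\big),\qquad
\|e_B\|^2_{L^2(P_X)}\le2\|e_B\|_n^2+MB^2\phi_n^2
\end{equation}
fail with probability at most $3\exp(-cMn\phi_n^2)$. By \eqref{transfer}, which is also valid for $\al=1$, they hold under the posterior for $M$ large.

In case (i), we have $|C_Bf-f|\le e^2/(B-\|f_0\|_\infty)$ pointwise. By Theorem \ref{thm:rate} and \eqref{bern}, the last three terms of \eqref{decomp} are $O(\phi_n^2\log n)=o(n^{-1/2})$.

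In case (ii), let
\[
\Omega=\Big\{|Y-f_0|^2\le n+n\phi_n,\ \ \max_i|Y_i-f_0(X_i)|\le\tfrac12\log n\Big\},
\]
whose probability under $f_0$ tends to one. For $\al=1$, the argument leading to \eqref{transfer} gives
\[
E_{f_0}\big[1_{\Omega_0\cap\Omega}\,\Pi_1[\mathcal S\,|\,X,Y]\big]\le\exp(Cn\phi_n^2)\sup_fP_f(\Omega,\ f\in\mathcal S).
\]
Under $P_f$ we have $Y-f_0=e+\xi$, and $E[\exp(-y|e+\xi|^2)\,|\,X]\le\exp(-ny+ny^2-y|e|^2/2)$ for $0\le y\le1/2$. Taking $y=\phi_n$ gives the first of the two bounds
\[
P_f(\Omega\,|\,X)\le\exp\big(2n\phi_n^2-\phi_n|e|^2/2\big),\qquad
P_f(\Omega\,|\,X)\le\exp\Big(-\frac18\sum_{i:\,|e_i|>\log n}e_i^2\Big).
\]
The second follows from the Gaussian tail bound. Under the posterior, we therefore have $\|e\|_n^2\le M\phi_n$ and
\[
P_n|C_Bf-f|\le n^{-1}\sum_{i:\,|e_i|>\log n}e_i^2\le M\phi_n^2 .
\]
By \eqref{bern}, the second and third terms of \eqref{decomp} are then $O(\phi_n^{3/2})=o(n^{-1/2})$. \qed

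\subsection{Proof of Proposition \ref{prop:fail}}

(a) By a union bound, all weights are at most $\sigma^{1/2}$ in modulus with prior probability tending to one. In that case $f$ belongs to $\mathcal S=\{\|f\|_\infty\le n^{-2}\}$. Under $f_0=0$, the integral $\int_{\mathcal S}\exp(\al\ell)\,d\Pi$ tends to one in probability, while $E\int_{\mathcal S^c}\exp(\al\ell)\,d\Pi\le\Pi(\mathcal S^c)\to0$. So the posterior mass of $\mathcal S$ tends to one. By contiguity the same holds under $f_0\equiv n^{-1/2}$, and the interval is then contained in $[-n^{-2},n^{-2}]$.

(b) Now $\Sigma=\tau^2\hat K$. As in Step 1, the posterior mass of $\cK$ tends to one. On $\cK$ we have $\|A-A_0\|\le n^{-3}$, where $A_0=(I+\al\tau^2K)^{-1}$ depends only on the design. Writing $\mathbf 1$ for the constant vector and using $\|K\|\le(d+1)n$,
\[
\mathbf 1^\top A_0Y=\mathbf 1^\top A_0\mathbf 1+O_P(\sqrt n)\ge\frac{n}{1+(d+1)\la_n}+O_P(\sqrt n).
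\]
By \eqref{coupling}, $P_nf\le1-c/\la_n$ with posterior probability tending to one, whereas $P_nf_0=1$. \qed

\appendix
\section{The kernel of the last hidden layer}

Let $(z,z')$ be centred Gaussian with variances $p,p'$ and covariance $k$, and put $m=\sqrt{pp'}$. By Cho and Saul (2009),
\[
2Ez_+z'_+=m\,\kappa(k/m),\qquad \kappa(\cos\theta)=\cos\theta+\frac{\sin\theta-\theta\cos\theta}\pi,\qquad \kappa'(y)=\frac12+\frac{\arcsin y}\pi .
\]
We write $\Phi$ for the induced map on kernels, so that $k_{l+1}=\Phi(k_l)$ for $l\ge1$. It leaves the diagonal unchanged.

\subsection{Proof of Lemma \ref{lem:conc}}

Both partial derivatives of $(m,k)\mapsto m\kappa(k/m)$ lie in $[0,1]$. Let $k,\tilde k$ be two kernels, the first having its diagonal in $[1/2,d+2]$. Then
\begin{equation}\label{lip}
|\Phi(\tilde k)-\Phi(k)|(x,x')\le|\tilde k-k|(x,x')+C|\tilde k-k|(x,x)+C|\tilde k-k|(x',x').
\end{equation}

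Fix two design points $x,x'$ and condition on the first $l$ layers. The variables $2u_{l+1,j}(x)u_{l+1,j}(x')$, $1\le j\le r$, are iid with values in $[0,2b^2]$. By Hoeffding's inequality, their average is within $n^{-5}$ of their mean, except with probability $2\exp(-rn^{-30}/2)\le2e^{-n^2/2}$.

To evaluate this mean, suppose that the diagonal of $\hat k_l$ lies in $[1/2,d+2]$ on the design. Let $z,z'$ be the inputs of one neuron at $x,x'$. They have bounded fourth moments, so removing the truncation changes the mean by at most $2E(z^2|z'|+|z|z'^2)/b\le Cn^{-5}$. Given the mixing variables of the neuron's weights, $(z,z')$ is Gaussian. The entries of its conditional covariance have mean $\hat k_l$ and standard deviation at most $Cb^2r^{-1/2}\le Cn^{-6}$. By \eqref{lip}, outside the exceptional event,
\[
|\hat k_{l+1}-\Phi(\hat k_l)|(x,x')\le Cn^{-5}.
\]
For the first layer, Hoeffding's inequality and the truncation bound give $|\hat k_1-k_1|\le Cn^{-5}$.

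Take a union bound over layers and pairs of design points. By induction, $|\hat k_l-k_l|\le Cln^{-5}$ on the diagonal, which justifies the assumption made on $\hat k_l$. Then \eqref{lip} gives $|\hat k_l-k_l|\le Cl^2n^{-5}$ for all entries. Hence $\|\hat K-K\|\le CL^2n^{-4}\le n^{-3}/2$.

A last application of Hoeffding's inequality, given the hidden weights, shows that the entries of $\sum_j(v_j\wedge1)w_jw_j^\top$ are within $n^{-5}$ of those of $E(v\wedge1)\hat K$. This gives the second claim. All the exceptional events together have probability at most $e^{-n^2/3}$. \qed

\subsection{Proof of Lemma \ref{lem:kernel}}

{\em Part (a): comparison with the first layer.} We use the power series description of deep kernels (Daniely et al., 2016). The Taylor coefficients of $\kappa$ are nonnegative and sum to one, and the same holds for its $(L-1)$-fold iterate. Let $c_L$ be the linear coefficient of this iterate. By the Schur product theorem, $k_L-c_Lk_1$ is a positive semidefinite kernel. By the chain rule,
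\[
c_L=\prod_{l=0}^{L-2}(1-\theta_l/\pi),\qquad \theta_0=\pi/2,\quad\cos\theta_{l+1}=\kappa(\cos\theta_l).
\]
We have $c\theta_l^3\le\cos\theta_{l+1}-\cos\theta_l\le\theta_l(\theta_l-\theta_{l+1})$. So $\theta_{l+1}\le\theta_l-c\theta_l^2$, whence $\theta_l\le C/(l+1)$ and $c_L\ge cL^{-C}$.

\medskip
{\em The first layer.} The following representation is classical, see Bach (2017a) and Ongie et al.\ (2020). For a Schwartz function $g$ on $\R^d$, Fourier inversion in polar coordinates gives
\[
g(x)=\int_{S^{d-1}}g_\omega(\langle\omega,x\rangle)\,d\omega,\qquad
g_\omega(y)=\frac1{2(2\pi)^d}\int_\R\hat g(t\omega)|t|^{d-1}e^{ity}\,dt .
\]
By Plancherel's theorem, $\int\|g_\omega\|^2_{H^2(\R)}d\omega\le C\|g\|^2_{H^{(d+3)/2}}$. Let $\chi$ be smooth, equal to one on $[-\sqrt d,\sqrt d]$ and supported in a bounded interval $\mathcal I$. For $x\in[0,1]^d$,
\[
g(x)=\int_{S^{d-1}}\int_{\mathcal I}(\chi g_\omega)''(y)\,(\langle\omega,x\rangle-y)_+\,dy\,d\omega .
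\]
Restrict the expectation defining $k_1$ to the weights $(\zeta_0,\dots,\zeta_d)=t(-y,\omega)$ with $t\in[1,2]$ and $y\in\mathcal I$. Their density is bounded below there, so $k_1$ dominates the kernel
\[
c\int_{S^{d-1}}\int_{\mathcal I}(\langle\omega,x\rangle-y)_+(\langle\omega,x'\rangle-y)_+\,dy\,d\omega .
\]
The reproducing kernel norm of $g$ therefore satisfies $\|g\|^2_{k_L}\le CL^C\|g\|^2_{H^{(d+3)/2}}$.

Extend $\psi\in\cC^s$ to a compactly supported $s$-H\"older function on $\R^d$, and smoothly cut off its frequencies above $1/\epsilon$, where $\epsilon\le1$. The resulting function $g$ satisfies $\|\psi-g\|_\infty\le C\epsilon^s$ and $\|g\|_{H^{(d+3)/2}}\le C\epsilon^{s-(d+3)/2}$. By the kernel form of \eqref{ridge},
\[
\psi^\top(I+TK)^{-1}\psi\le|\psi-g|^2+\|g\|_{k_L}^2/T\le Cn\epsilon^{2s}+CL^C\epsilon^{2s-d-3}/T .
\]
Taking $\epsilon=(nT)^{-1/(d+3)}$ proves (a).

\medskip
{\em Part (b).} Each $Z_l$ is symmetric, and $(y_+-y'_+)^2+(y_--y'_-)^2\le(y-y')^2$ for real $y,y'$. By induction, $E(Z_l(x)-Z_l(x'))^2\le|x-x'|^2$.

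Take a grid of mesh $1/N$ with $N\ge2\sqrt d$. Fix $x$, and let $y_1,\dots,y_{2^d}$ be the vertices of its cell. Write $\Delta g=g(x)-\sum_ip_ig(y_i)$ for the error of multilinear interpolation at $x$. The $p_i$ are convex weights, and $\Delta Z_0=0$.

Let $Z=Z_l$ and $D=\max_i|Z(y_i)-Z(x)|$. If $|Z(x)|>D$, all these values of $Z$ have the same sign, and $(\Delta Z_+)^2+(\Delta Z_-)^2=(\Delta Z)^2$. In every case $|\Delta Z_\pm|\le D$. Hence
\[
E(\Delta Z_{l+1})^2=E\big[(\Delta Z_+)^2+(\Delta Z_-)^2\big]\le E(\Delta Z_l)^2+2E\big[D^2\,1\{|Z(x)|\le D\}\big].
\]
We claim that the last expectation is at most $CN^{-3}$. For $l=0$, integrate first over $\zeta_0$, which has a bounded density and is independent of $D$. For $l\ge1$, write $Z(y_i)-Z(x)=a_iZ(x)+U_i$, where $(U_i)$ is independent of $Z(x)$, $|a_i|\le\sqrt d/N\le1/2$ and $EU_i^2\le d/N^2$. On the event $|Z(x)|\le D$ we have $D\le2\max_i|U_i|$. Since $Z(x)$ has a bounded density, the expectation is at most $CE\max_i|U_i|^3\le CN^{-3}$.

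Thus $E(\Delta Z_L)^2\le CLN^{-3}$ for every $x$. Let $P$ be the projector onto the restrictions to the design of the multilinear splines on the grid. Then $\operatorname{rank}P\le(N+1)^d$ and $\tr\{(I-P)K\}=E|(I-P)Z_L|^2\le CnLN^{-3}$. It remains to take $N=\lceil2\sqrt d\,(nT)^{1/(d+3)}\rceil$. \qed

\section{Proof of Lemma \ref{lem:approx}}

We follow the constructions of Yarotsky (2017) and Schmidt-Hieber (2020), and track the perturbations. Carrying a nonnegative number through at most $L$ layers adds an error of at most $Ln^{-3}\le n^{-2}$.

\medskip
{\em Products.} Let $\Lambda(y)=2y_+-4(y-1/2)_++2(y-1)_+$ and $m=\lceil\log_2n\rceil$. On $[0,1]$, the function $y-\sum_{k\le m}4^{-k}\Lambda^{\circ k}(y)$ is the linear interpolant of $y^2$ on the grid of mesh $2^{-m}$, so it is within $n^{-2}$ of $y^2$. It is computed with four neurons per layer, three for $\Lambda$ and one for the partial sum, which is nonnegative.

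Suppose that the input is within $O(n^{-2})$ of a point $y\in[0,1]$. As $\Lambda$ is $2$-Lipschitz, the error on $\Lambda^{\circ k}(y)$ in a perturbed evaluation is $O(2^kn^{-2})$. So all neurons stay bounded, and the output is within $O(n^{-2})$ of $y^2$. Now use $yy'=2\{(y+y')/2\}^2-y^2/2-y'^2/2$. It follows that a product of boundedly many factors in $[0,1]$, each known up to $O(n^{-2})$, is computed up to $O(n^{-2})$ with $O(\log n)$ layers and weights.

\medskip
{\em H\"older functions.} Let $g$ be $\beta$-H\"older on $[0,1]^t$ and let $N^t\le n$. The hat function $\{1-N(y-j/N)_+-N(j/N-y)_+\}_+$ uses three bounded neurons. If $y$ is known up to $O(n^{-3})$, it is computed up to $O(n^{-2})$.

Tensor products of hats form a partition of unity. Multiply each by the Taylor polynomial of $g$ at its centre and sum. The result is within $CN^{-\beta}$ of $g$, and it is a combination with bounded coefficients of $O(N^t)$ products of hats and coordinates. So $g$ is computed up to $C(N^{-\beta}+n^{-1})$, with $O(\log n)$ layers and $O(N^t\log n)$ neurons and weights.

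In setting (G), use this construction on $[0,1]^d$ with $N=\lceil\phi_n^{-1/\beta}\rceil$, keeping only the $O(N^t)$ terms that do not vanish on the support of $P_X$.

\medskip
{\em Compositions.} In setting (C), rescale the intermediate cubes to unit cubes. Approximate the coordinates of $g_i$ with $N_i=\lceil\phi_n^{-1/\beta_i^*}\rceil$, so that $N_i^{t_i}\le Cn\phi_n^2/\log^2n$. Between two stages, apply $y\mapsto y_+-(y-1)_+$ to each coordinate. The next stage then receives a point of the cube up to $O(n^{-3})$. The error $\delta_i$ after stage $i$ satisfies
\[
\delta_i\le C\big(\delta_{i-1}^{\beta_i\wedge1}+N_i^{-\beta_i}+n^{-1}\big),\qquad\delta_{-1}=0 .
\]
Hence $\delta_q\le C\sum_i(N_i^{-\beta_i^*}+n^{-B_i})$, where $B_i=\prod_{k>i}(\beta_k\wedge1)$. Either $B_i=1$, or $B_i=\beta_k^*$ for the first $k>i$ with $\beta_k<1$. In both cases $n^{-B_i}\le\phi_n$, so $\delta_q\le C\phi_n$.

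In both settings the depth so far is $O(\log n)$. Add a constant to make the output nonnegative, carry it to layer $L$, and subtract the constant. This takes $O(L)$ further weights, so the total is at most $Cn\phi_n^2/\log n$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item S. Agapiou and I. Castillo (2024). Heavy-tailed Bayesian nonparametric adaptation. \emph{Ann. Statist.} 52.
\item S. Agapiou, I. Castillo and P. Egels (2026). Leveraging tails for adaptation. arXiv:2606.20480.
\item A. Alaoui and M. Mahoney (2015). Fast randomized kernel ridge regression with statistical guarantees. \emph{NeurIPS}.
\item F. Bach (2017a). Breaking the curse of dimensionality with convex neural networks. \emph{JMLR} 18.
\item F. Bach (2017b). On the equivalence between kernel quadrature rules and random feature expansions. \emph{JMLR} 18.
\item A. Bhattacharya, D. Pati and Y. Yang (2019). Bayesian fractional posteriors. \emph{Ann. Statist.} 47.
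\item P. Bickel and Y. Ritov (2003). Nonparametric estimators which can be ``plugged-in''. \emph{Ann. Statist.} 31.
\item I. Castillo and P. Egels (2025). Posterior and variational inference for deep neural networks with heavy-tailed weights. \emph{JMLR} 26.
\item I. Castillo and R. Nickl (2013). Nonparametric Bernstein--von Mises theorems in Gaussian white noise. \emph{Ann. Statist.} 41.
\item I. Castillo and J. Rousseau (2015). A Bernstein--von Mises theorem for smooth functionals in semiparametric models. \emph{Ann. Statist.} 43.
\item Y. Cho and L. Saul (2009). Kernel methods for deep learning. \emph{NeurIPS}.
\item A. Daniely, R. Frostig and Y. Singer (2016). Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. \emph{NeurIPS}.
\item V. Fortuin et al. (2022). Bayesian neural network priors revisited. \emph{ICLR}.
\item S. Franssen and B. Szab\'o (2022). Uncertainty quantification for nonparametric regression using empirical Bayesian neural networks. Preprint.
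\item E. Gin\'e and R. Nickl (2016). \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}. Cambridge University Press.
\item K. He, X. Zhang, S. Ren and J. Sun (2015). Delving deep into rectifiers. \emph{ICCV}.
\item I. Kong and Y. Kim (2025). Posterior concentrations of fully-connected Bayesian neural networks with general priors on the weights. \emph{JMLR} 26.
\item A. L'Huillier, L. Travis, I. Castillo and K. Ray (2023). Semiparametric inference using fractional posteriors. \emph{JMLR} 24.
\item A. Matthews, J. Hron, M. Rowland, R. Turner and Z. Ghahramani (2018). Gaussian process behaviour in wide deep neural networks. \emph{ICLR}.
\item H. Nguyen, J. Westerhout and J. Arbel (2026). Sieve-free ReLU Bayesian priors with near-minimax posterior contraction. arXiv:2610.23308.
\item I. Ohn (2026). Adaptive deep credible sets. arXiv:2612.34116.
\item G. Ongie, R. Willett, D. Soudry and N. Srebro (2020). A function space view of bounded norm infinite width ReLU nets: the multivariate case. \emph{ICLR}.
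\item N. Polson and V. Ro\v{c}kov\'a (2018). Posterior concentration for sparse deep learning. \emph{NeurIPS}.
\item K. Ray (2017). Adaptive Bernstein--von Mises theorems in Gaussian white noise. \emph{Ann. Statist.} 45.
\item K. Ray and A. van der Vaart (2020). Semiparametric Bayesian causal inference. \emph{Ann. Statist.} 48.
\item V. Rivoirard and J. Rousseau (2012). Bernstein--von Mises theorem for linear functionals of the density. \emph{Ann. Statist.} 40.
\item J. Schmidt-Hieber (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48.
\item M. Tipping and A. Faul (2003). Fast marginal likelihood maximisation for sparse Bayesian models. \emph{AISTATS}.
\item J. Tropp (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\item Y. Wang and V. Ro\v{c}kov\'a (2020). Uncertainty quantification for sparse deep learning. \emph{AISTATS}.
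\item D. Yarotsky (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94.
\item A. Yiu, E. Fong, C. Holmes and J. Rousseau (2025). Semiparametric posterior corrections. \emph{J. R. Stat. Soc. B} 87.
\end{list}

\end{document}
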